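\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\cov}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Smooth Multiclass Margins:\\ A Threshold at Two Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The margin bound of Kontorovich and Weiss for Lipschitz scores is only logarithmic in the number of classes $k$. We determine how far this phenomenon extends to smoother scores. For scores of H\"older smoothness $s$ on $[0,1]^D$, it extends exactly to $s=2$. When $s\le2$, the optimal rate at margin $\gamma$ and sample size $n$ is $\sqrt{\gamma^{-D/s}/n}$ for every $k$, with no logarithmic factors. For every $s>2$, a lattice construction forces all learners to pay a power $k^\theta$ in sample size. On the line, the optimal exponent is $\theta=1-2/s$. In higher dimensions it is strictly larger and tends to $1$ as $D$ grows, but never equals $1$; we locate $\theta/(1-\theta)$ within a factor of two. When the number of classes is unbounded, derivatives beyond the second do not improve the rate.
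\end{abstract}

\section{Introduction}
A $k$-class margin classifier consists of $k$ score functions, and the direct way to bound its complexity is to pay for each of them. \citet{KW14} showed that for Lipschitz scores, which underlie nearest-neighbor classification, this is very wasteful. Since only one label wins at each point, a factor of $\log k$ suffices. In doubling dimension $D$ and at margin $\gamma$, one of their risk bounds has order $\sqrt{\gamma^{-D}\log k/n}$. They asked for the optimal dependence on $k$.

The expensive part of this bound is $\gamma^{-D}$. With two classes the usual remedy is smoothness: if the scores have $s$ bounded derivatives, then $\gamma^{-D}$ improves to $\gamma^{-D/s}$. We ask whether the two savings can be had together. There are reasons to expect either answer:
\begin{itemize}
\item[(i)] Labels exclude one another regardless of how smooth the scores are.
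\item[(ii)] A maximum of Lipschitz functions is Lipschitz, whereas a maximum of smooth functions has corners. This suggests that the saving in $k$ should end at $s=1$.
\end{itemize}
On the cube, it ends at $s=2$.

\paragraph{Main results.}
Write the optimal risk rate on $[0,1]^D$ as $\sqrt{N/n}$, so that $N$ measures sample complexity. All of our upper bounds are margin bounds that hold uniformly over the scores, and all of our lower bounds apply to arbitrary learners. Constants depend on $s$ and $D$.

We first show that for $s\le2$, $N$ has order $\gamma^{-D/s}$ whatever the number of classes. For $s>2$ and sufficiently many classes, it has order $\gamma^{-D/2}$ (Theorem~\ref{thm:free}). Our main results, Theorems~\ref{thm:lower} and~\ref{thm:upper}, describe the cost of $k$ classes beyond the threshold. For $s>2$, every $\tau>0$, and margins below a fixed power of $1/k$,
\begin{equation}\label{eq:main}
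c\,k^{\theta_-}\gamma^{-D/s}\;\le\;N\;\le\;C_\tau\,k^{\theta_++\tau}\gamma^{-D/s},
\end{equation}
where
\begin{equation}\label{eq:exp}
\theta_\pm=\frac{a_\pm}{1+a_\pm},\qquad
a_-=\frac{(s-2)(D+1)}{4},\qquad a_+=\frac{(s-2)D}{2}.
\end{equation}
Thus for no $s>2$ can the binary rate be retained at a polylogarithmic cost in $k$. For $D=1$ both exponents equal $1-2/s$. As $D\to\infty$, the exponent approaches a step function that jumps from $0$ to $1$ at $s=2$. For $D\ge2$ and $s>2$ our two exponents do not coincide, and we have not determined the exact one. For instance, at $s=3$ and $D=15$ it lies between $4/5$ and $15/17$.

Finally, the Euclidean structure matters. If the instance space is only known to have $D$-dimensional covering numbers, then the threshold falls back to $s=1$, the case treated by \citet{KW14} (Theorem~\ref{thm:intrinsic}).

\paragraph{Related work.}
Bounds that apply to our setting come in two kinds; see Table~\ref{tab}. Those of the first kind treat the classes one at a time. Covering each score separately \citep{G07,KT59} gives $N=O(k\gamma^{-D/s})$. The general decomposition theorems of \citet{FR19}, \citet{M20} and \citet{AK21} likewise cost at least a factor of $k$ in sample size. The last of these papers shows that such a factor is necessary for maxima of unbounded affine functions. Bounds of the second kind discard all smoothness beyond $s=1$ and pay $\gamma^{-D}$, as in \citet{KW14}. For $s\le1$, their $\log k$ can be removed by a plurality vote on a fixed grid, and we claim no novelty for that case. For $s>1$, we know of no earlier bound that attains $\gamma^{-D/s}$ at a cost sublinear in $k$, nor of a lower bound excluding a logarithmic cost. Kernel bounds logarithmic in $k$ \citep{LDZK19} require the classes to share a single norm budget. Here, as in \citet{KW14}, each class has its own.

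Several of our tools are borrowed from geometry. The lattice and hyperplanes of Lemma~\ref{lem:lattice} form the incidence grid of \citet{E02}. The search for points that belong to one hyperplane only was suggested by the minimal distance problem \citep{CPZ25,HPVZ26,P26}, although we use no result about that problem. Lemma~\ref{lem:rigid} is a form of the smooth rigidity of \citet{Y84,Y11}. The upper bound also uses the parametrization of \citet{Mi62} and random sampling in the manner of \citet{CS89}. Lemma~\ref{lem:partition} is a version for functions of the packing bound for Macbeath regions \citep{AFM17,AAFM19}; see also \citet{VW21}. We prove these lemmas in the forms that we need.

\begin{table}
\centering
\begin{tabular}{l|l|l|l}
Source & regime & order of $N$ & type\\ \hline
\rule{0pt}{3ex}\citet{KW14} & $s\ge1$ & $\gamma^{-D}\log k$ & upper\\
class-by-class covering & all $s$ & $k\gamma^{-D/s}$ & upper\\
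Theorem~\ref{thm:free} & $s\le2$ & $\gamma^{-D/s}$ & tight\\
Theorem~\ref{thm:free} & $s>2$, $k\ge\gamma^{-D/2}$ & $\gamma^{-D/2}$ & tight\\
Theorem~\ref{thm:lower} & $s>2$, small $\gamma$ & $k^{\theta_-}\gamma^{-D/s}$ & lower\\
Theorem~\ref{thm:upper} & $s>2$ & $k^{\theta_++\tau}\gamma^{-D/s}$ & upper
\end{tabular}
\caption{Bounds of the form $\sqrt{N/n}$ for $k$ scores of smoothness $s$.}
\label{tab}
\end{table}

\section{Preliminaries}
The letters $c,C$ denote positive constants that depend only on $s$ and $D$, unless stated otherwise, and may change between occurrences. We assume throughout that $0<\gamma\le\gamma_0$ for a sufficiently small $\gamma_0=\gamma_0(s,D)$. The Euclidean norm is $|\cdot|$.

\paragraph{Smooth and convex functions.}
Let $\X=[0,1]^D$, $s>0$ and $\ell=\lceil s\rceil-1$. The H\"older ball $F^s$ consists of all $g\in C^\ell(\R^D)$ such that
\[
|\partial^\alpha g|\le1\quad(|\alpha|\le\ell),\qquad
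|\partial^\alpha g(x)-\partial^\alpha g(x')|\le|x-x'|^{s-\ell}\quad(|\alpha|=\ell).
\]
On a cube of side $\rho$, such a function is within $C\rho^s$ of a Taylor polynomial of degree at most $\ell$. For smooth $g$ and $0<\rho\le1$,
\begin{equation}\label{eq:holder}
|\partial^\alpha g|\le\rho^{s-|\alpha|}\ \text{ for all }|\alpha|\le\ell+1
\quad\Longrightarrow\quad g\in CF^s,
\end{equation}
as is seen by treating $|x-x'|\le\rho$ and $|x-x'|>\rho$ separately.

Let $\V$ be the class of convex $1$-Lipschitz functions $\X\to[-1,1]$. Write $\cov(\eps,\cdot)$ for covering numbers in the supremum norm on $\X$, with centers in the class being covered. We use the classical estimates of \citet{KT59} and \citet{B76}, respectively: for all $\eps>0$,
\begin{equation}\label{eq:entropy}
\log\cov(\eps,F^s)\le C\eps^{-D/s},\qquad \log\cov(\eps,\V)\le C\eps^{-D/2}.
\end{equation}

\paragraph{The learning framework.}
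Let $\Y$ be a set of $k\ge2$ labels. A score function is a tuple $f=(f_y)_{y\in\Y}$ in $\F_k=(F^s)^\Y$. It predicts a label of highest score, and its margin is
\[
m_f(x,y)=f_y(x)-\max_{z\ne y}f_z(x).
\]
A sample $S$ of size $n$ is drawn iid from a distribution $P$ on $\X\times\Y$, and $\wh P$ is its empirical measure. We study two quantities:
\begin{align*}
\Delta(n,k,\gamma)&=\sup_P\ \E_S\sup_{f\in\F_k}\big[P(m_f\le0)-\wh P(m_f<\gamma)\big],\\
\Ex(n,k,\gamma)&=\inf_{\wh g}\sup_P\Big[\E\, P(\wh g(X)\ne Y)-\inf_{f\in\F_k}P(m_f<\gamma)\Big].
\end{align*}
The first is the best complexity term in a margin bound. The second is the minimax excess risk, where $\wh g$ ranges over all learners, including improper and randomized ones. Minimizing $\wh P(m_f<\gamma)$ shows that $\Ex\le\Delta\le1$. We therefore bound $\Delta$ from above and $\Ex$ from below, in terms of
\[
\Psi_n(N)=\min\{1,\sqrt{N/n}\}.
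\]
By the bounded differences inequality, our upper bounds on $\Delta$ hold with probability $1-\delta$ after adding $\sqrt{\log(1/\delta)/(2n)}$. They rest on the following observation: if $\{m_f\ge\gamma\}\subseteq E\subseteq\{m_f>0\}$, then
\begin{equation}\label{eq:sandwich}
P(m_f\le0)-\wh P(m_f<\gamma)\le\wh P(E)-P(E).
\end{equation}

\section{Risk bounds}
Section~\ref{sec:free} gives the best bound that does not involve $k$. Section~\ref{sec:lower} constructs the example behind the lower bound in (\ref{eq:main}), and Section~\ref{sec:upper} proves the upper bound. Both concern the same geometric question: how many labels can win inside a typical cube of side $\gamma^{1/s}$? The results are combined in Section~\ref{sec:combined}.

\subsection{The optimal $k$-free bound}\label{sec:free}
Scores with bounded second derivatives become convex when a common quadratic is added to them. This does not change their margins, and convexity survives taking maxima. That is the reason for the threshold in the following theorem.

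\begin{theorem}\label{thm:free}
For all $s>0$, $k\ge2$ and $n\ge1$,
\[
\Delta(n,k,\gamma)\le C\,\Psi_n\big(\gamma^{-D/\min\{s,2\}}\big).
\]
If $s\le2$, or if $k\ge\gamma^{-D/2}$, then also
$\Ex(n,k,\gamma)\ge c\,\Psi_n\big(\gamma^{-D/\min\{s,2\}}\big)$.
\end{theorem}
The proof is in Appendix~\ref{app:free}.

\subsection{Lower bounds}\label{sec:lower}
\subsubsection{Private points}
Call a point \emph{private} for a label if that label wins there by at least $\gamma$. Each private point contributes one bit that the learner must estimate, provided that private points of the \emph{same} label are far enough apart. Those of different labels may be very close.

\begin{lemma}\label{lem:private}
There is a constant $C_0$ with the following property. Let $f_1,\dots,f_K\in\frac12F^s$, and let $(x_i,y_i)\in\X\times\{1,\dots,K\}$, $1\le i\le N$, satisfy
\begin{align*}
f_{y_i}(x_i)&\ge f_z(x_i)+\gamma&&\text{for all }z\ne y_i,\\
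|x_i-x_j|&\ge C_0\gamma^{1/s}&&\text{whenever }i\ne j\text{ and }y_i=y_j.
\end{align*}
Then $\Ex(n,k,\gamma)\ge\Psi_n(N)/16$ for all $k\ge2K$.
\end{lemma}
The proof, in Appendix~\ref{app:private}, splits each label into two and applies Assouad's method. Taking $K=1$, $f_1=0$ and a grid of points recovers the binary bound
\begin{equation}\label{eq:binary}
\Ex(n,k,\gamma)\ge c\,\Psi_n(\gamma^{-D/s}),\qquad k\ge2.
\end{equation}

\subsubsection{A lattice construction}
We need many private points from few labels. Each score will be a parabolic ridge running parallel to a hyperplane of a lattice, and will have a private point next to every lattice point of that hyperplane. Around a lattice point, ridges of many directions and offsets are all tangent from below to one paraboloid, each at a different place.

\begin{lemma}\label{lem:lattice}
For all integers $q,R\ge1$, there are $K=q^{D+1}R$ smooth functions $g_y:\R^D\to\R$ and a set of labeled points in $\R^D$ such that:
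\begin{itemize}
\item[(a)] $|\partial^\alpha g_y|\le CR^{2-|\alpha|}$ for all $|\alpha|\le\ell+1$;
\item[(b)] $g_y(x)\ge g_{y'}(x)+cq^{-4}$ for each labeled point $(x,y)$ and each $y'\ne y$;
\item[(c)] distinct points with the same label are at distance at least $1$;
\item[(d)] for $T\ge2$, the cube $[0,T]^D$ contains at least $cq^{D+1}T^D$ of the points.
\end{itemize}
\end{lemma}
\begin{proof}
The labels are the triples
\[
y=(\sigma,t,j)\in\{0,\dots,q-1\}^{D-1}\times\{0,\dots,q-1\}\times(\Z/qR\Z).
\]
To such a label associate
\[
\omega=(\sigma,q)\in\Z^D,\qquad \nu=\frac{\omega}{|\omega|},\qquad
\lambda=\frac{q+t}{16\sqrt D\,q^2},\qquad L=\frac{qR}{|\omega|}.
\]
Since $q\le|\omega|\le\sqrt D\,q$, we have
\begin{equation}\label{eq:param}
\frac cq\le\lambda\le\frac1{8|\omega|},\qquad \frac R{\sqrt D}\le L\le R.
\end{equation}
Fix a smooth $1$-periodic function $\psi$ with $\psi(w)\ge\operatorname{dist}(w,\Z)^2$ everywhere and with equality for $|w|\le1/4$. Define
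\[
g_y(x)=2\lambda^2-L^2\,\psi\left(\frac{\ip\nu x-j/|\omega|-2\lambda}{L}\right).
\]
This depends on $j$ only modulo $qR$, and (a) follows from (\ref{eq:param}).

Let $\Gamma=\Z^{D-1}\times q^{-1}\Z$, so that $\ip\omega{x_0}\in\Z$ for every $x_0\in\Gamma$ and every $\omega$ as above. For each $x_0\in\Gamma$ and each $(\sigma,t)$, take the point
\[
x=x_0+\lambda\nu\quad\text{with label}\quad y=\big(\sigma,\ t,\ \ip\omega{x_0}\bmod qR\big).
\]

To prove (b), put $v=\lambda\nu$. At $x$, the argument of $\psi$ in $g_y$ is $-\lambda/L$ modulo $1$, and $\lambda/L\le1/8$. Hence $g_y(x)=\lambda^2=|v|^2$. Let $y'\ne y$, mark its parameters with primes, and put $w=\ip{\nu'}v$. By the lower bound on $\psi$, there is an integer $i\equiv j'-\ip{\omega'}{x_0}\pmod{qR}$ such that
\begin{equation}\label{eq:gap}
g_y(x)-g_{y'}(x)\ge|v|^2+(w-h)^2-2\lambda'^2,\qquad h=2\lambda'+\frac i{|\omega'|}.
\end{equation}
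If $i\ne0$, then $|h|\ge6\lambda'$ by (\ref{eq:param}). As $|v|^2\ge w^2$, the right side of (\ref{eq:gap}) is at least
$h^2/2-2\lambda'^2\ge16\lambda'^2\ge cq^{-2}$.
If $i=0$, then $(\sigma',t')\ne(\sigma,t)$, since otherwise $y'=y$. The right side of (\ref{eq:gap}) now equals
\[
|v-\lambda'\nu'|^2+(w-\lambda')^2\ \ge\ (\lambda-\lambda')^2+\lambda\lambda'|\nu-\nu'|^2 .
\]
When $t\ne t'$, the first term on the right is at least $cq^{-4}$. When $\sigma\ne\sigma'$, the second is. Indeed, $\omega/q=\nu/\nu_D$ with last coordinate $\nu_D\ge D^{-1/2}$, so $1/q\le|\omega-\omega'|/q\le C|\nu-\nu'|$. This proves (b).

Two distinct points with the same label differ by a nonzero $u\in\Gamma$ with $\ip\omega u\in qR\Z$. Either one of the first $D-1$ coordinates of $u$ is a nonzero integer, or they all vanish and the last is a nonzero multiple of $R$. This proves (c).

Finally, $[\frac18,T-\frac18]^D$ contains at least $cqT^D$ points of $\Gamma$. Each produces $q^D$ labeled points within distance $1/8$ of itself. A labeled point determines $(x_0,\sigma,t)$, and by (b) no point receives two labels. This proves (d).
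\end{proof}

\subsubsection{The polynomial lower bound}
\begin{theorem}\label{thm:lower}
Let $s>2$ and $2\le k\le\gamma^{-(1+a_-)/s}$. Then for all $n$,
\[
\Ex(n,k,\gamma)\ge c\,\Psi_n\big(k^{\theta_-}\gamma^{-D/s}\big).
\]
\end{theorem}
\begin{proof}
We choose constants $c_1$, $C_1$ and $c_2$, in that order. Put
\[
r=C_1\gamma^{1/s},\qquad
q=\Big\lfloor\big(c_2k^{1/(1+a_-)}\big)^{(s-2)/4}\Big\rfloor,\qquad
R=\big\lceil q^{4/(s-2)}\big\rceil .
\]
If $q=0$, then $k$ is bounded by a constant and (\ref{eq:binary}) suffices. Otherwise
\[
q^4\le R^{s-2},\qquad R\le2c_2k^{1/(1+a_-)},\qquad
ck^{\theta_-}\le q^{D+1}\le c_2^{a_-}k^{\theta_-}.
\]
For $c_2$ small in terms of $C_1$, it follows that $rR\le1$ and $2q^{D+1}R\le k$. Take the functions of Lemma~\ref{lem:lattice}, set
\[
f_y(x)=c_1r^sq^4g_y(x/r),
\]
and scale the labeled points by $r$. By (a), $|\partial^\alpha f_y|\le Cc_1(rR)^{s-|\alpha|}$. Hence $f_y\in\frac12F^s$ for small $c_1$, by (\ref{eq:holder}). By (b), each point is won by its label by at least $cc_1r^s$, which is at least $\gamma$ for large $C_1$. We also take $C_1\ge C_0$, so that (c) gives the separation required in Lemma~\ref{lem:private}. Since $\gamma\le\gamma_0$, we have $1/r\ge2$, and by (d) at least $ck^{\theta_-}\gamma^{-D/s}$ of the points lie in $\X$. Apply Lemma~\ref{lem:private}.
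\end{proof}

\subsection{Upper bounds}\label{sec:upper}
In this section $s>2$. In the construction above, each label wins along a family of hypersurfaces. We now show that labels which win on larger sets fall into a bounded number of groups of nearly equal scores. Within a group, convexity limits the number of wins.

\subsubsection{Counting the winners}
The grouping comes from the following fact, proved in Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
There is a constant $A=A(s,D)\ge1$ such that the following holds for every integer $B\ge2$. Split a cube $Q$ of side $\rho$ into $B^D$ equal closed subcubes. If $g\in2F^s$ has a zero in more than $AB^{D-1}$ of them, then $|\partial^\alpha g|\le C_B\,\rho^{s-|\alpha|}$ on $Q$ for all $|\alpha|\le\ell$, where $C_B$ depends only on $B,s,D$.
\end{lemma}

Fix $\tau>0$ and an integer $B\ge2$ with $B^\tau\ge A$. For the rest of Section~\ref{sec:upper}, constants may depend on $\tau$. Consider the nested partitions of $\X$ into cubes of sides $1,B^{-1},B^{-2},\dots$. Given $0<\eps\le1$, let $r$ be the largest of these sides with $r^s\le\eps$, so that $\eps\le B^sr^s$. The cubes of side $r$ are called \emph{cells}.

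Fix $f\in\F_k$. A finite sequence of pairs $(x_i,y_i)\in\X\times\Y$ is \emph{separated} if $f_{y_i}(x_i)\ge f_{y_j}(x_i)$ for all $i,j$, and the nonnegative numbers
\[
\delta_{ij}=f_{y_i}(x_i)-f_{y_j}(x_i)+f_{y_j}(x_j)-f_{y_i}(x_j)
\]
satisfy $\delta_{ij}\ge\eps$ whenever $i\ne j$ and $x_i,x_j$ share a cell. In particular, each label occurs at most once in each cell.

\begin{lemma}\label{lem:count}
A separated sequence has length at most $Ck^{\theta_++\tau}r^{-D}$.
\end{lemma}
\begin{proof}
\emph{Step 1: groups.} Let $Q$ be one of our cubes, of side $\rho\ge r$. Call $Z\subseteq\Y$ a \emph{group on $Q$} if, for some $y_0$ and all $y\in Z$, the function $g_y=f_y-f_{y_0}$ satisfies
\[
|\nabla g_y|\le\Lambda\rho,\qquad\|\nabla^2g_y\|\le\Lambda\quad\text{on }Q,
\qquad\text{where }\Lambda=C_*\rho^{s-2}.
\]
Here $C_*\ge1$ is a constant, large enough for the two uses in Step 2. We claim that at most $C(\rho/r)^{sD/2}$ indices have $x_i\in Q$ and $y_i\in Z$.

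For these indices put $p_i=\nabla g_{y_i}(x_i)$ and $\zeta_i=p_i+2\Lambda x_i$. Taylor's formula gives $\delta_{ij}\le\ip{p_i-p_j}{x_i-x_j}+\Lambda|x_i-x_j|^2$, that is,
\[
\delta_{ij}+\Lambda|x_i-x_j|^2\le\ip{\zeta_i-\zeta_j}{x_i-x_j}.
\]
If $i\ne j$ and $|\zeta_i-\zeta_j|\le\sqrt{\Lambda\eps}$, then this implies $\delta_{ij}\le\eps/4$ and $|x_i-x_j|\le\sqrt{\eps/\Lambda}\le Cr$. So $x_i$ and $x_j$ lie in different cells, at distance at most $Cr$. Consequently, a set of diameter $\sqrt{\Lambda\eps}$ contains $\zeta_i$ for at most $C$ indices. All the $\zeta_i$ lie in a set of diameter $C\Lambda\rho$, which can be covered by
\[
C\big(1+\rho\sqrt{\Lambda/\eps}\big)^D\le C(\rho/r)^{sD/2}
\]
sets of diameter $\sqrt{\Lambda\eps}$. The claim follows. Note that $sD/2=D+a_+$.

\emph{Step 2: rich patterns.} All of $\Y$ is a group on $\X$, so the length is at most $Cr^{-D-a_+}$. This proves the lemma if $1/r\le k^{1/(1+a_+)}$. Otherwise, let $R$ be the largest power of $B$ not exceeding $k^{1/(1+a_+)}$. Then $Rr\le1$.

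Let $Q$ have side $\rho$ with $r<\rho\le Rr$. The \emph{pattern} of a label $y$ in $Q$ is the set of children of $Q$ that contain some $x_i$ with $y_i=y$. A pattern is \emph{rich} if it has more than $AB^{D-1}$ members. Suppose that $y$ and $y_0$ have the same rich pattern. In every member of this pattern, $f_y-f_{y_0}$ is nonnegative at a point labeled $y$ and nonpositive at a point labeled $y_0$, so it has a zero there. By Lemma~\ref{lem:rigid}, the labels with a given rich pattern therefore form a group on $Q$.

Call an index $i$ rich if $y_i$ has a rich pattern in some such cube containing $x_i$. There are $\rho^{-D}$ cubes of side $\rho$, and at most $2^{B^D}\le C$ patterns in each. By Step 1, the number of rich indices is at most
\[
C\sum_{\rho}\rho^{-D}(\rho/r)^{D+a_+}\le Cr^{-D}R^{a_+}\le Cr^{-D}k^{\theta_+},
\]
where the sum over $\rho=Br,B^2r,\dots,Rr$ is geometric because $a_+>0$.

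\emph{Step 3: the other indices.} Fix a label and a cube of side $Rr$. Its subcubes of side at least $r$ that contain a non-rich point with this label form a tree of depth $\log_BR$. Each node has at most $AB^{D-1}\le B^{D-1+\tau}$ children. So there are at most $R^{D-1+\tau}$ leaves, and each accounts for one index. Summing over labels and cubes bounds the number of non-rich indices by
\[
k(Rr)^{-D}R^{D-1+\tau}=r^{-D}kR^{\tau-1}\le Br^{-D}k^{\theta_++\tau}.\qedhere
\]
\end{proof}

\subsubsection{Bounding the metric entropy}
A \emph{sketch} assigns to each cell $Q$ a set of labels $\Y_Q$ and continuous functions $\tilde f_{Q,y}:Q\to\R$ for $y\in\Y_Q$. We use the convention $\max\emptyset=-\infty$.

\begin{lemma}\label{lem:sketch}
There is a family of at most $\exp(Ck^{\theta_++2\tau}\eps^{-D/s})$ sketches such that, for every $f\in\F_k$, one of them satisfies on every cell $Q$
\begin{align}
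\max_{z\in\Y_Q\setminus\{w\}}f_z&>\max_{z\in\Y\setminus\{w\}}f_z-\eps&&\text{for all }w\in\Y,\label{eq:top}\\
|\tilde f_{Q,y}-f_y|&\le C_2\eps&&\text{for all }y\in\Y_Q,\label{eq:approx}
\end{align}
where $C_2=C_2(s,D)$.
\end{lemma}
\begin{proof}
Fix $f$ and start with all $\Y_Q$ empty. While (\ref{eq:top}) fails for some $x\in Q$ and some $w$, choose $y\ne w$ maximizing $f_y(x)$, add it to $\Y_Q$, and record the triple $(x,y,w)$. The label $y$ was not already in $\Y_Q$, so the process terminates.

Choose a uniformly random subset $Z\subseteq\Y$, and keep the records $(x_i,y_i,w_i)$ with $y_i\in Z$ and $w_i\notin Z$. For kept records $i,j$ we have $y_j\ne w_i$, and hence $f_{y_i}(x_i)\ge f_{y_j}(x_i)$. If $j$ was recorded before $i$ in the same cell, this inequality has slack at least $\eps$. So the kept pairs $(x_i,y_i)$ form a separated sequence. Each record is kept with probability $1/4$, and Lemma~\ref{lem:count} gives
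\[
\sum_Q|\Y_Q|\le M:=\big\lceil Ck^{\theta_++\tau}r^{-D}\big\rceil .
\]
There are $kr^{-D}\le kM$ cell--label pairs, so there are at most $(ek)^M$ possibilities for the sets $\Y_Q$.

Next, approximate each $f_y$ by a member $g_y$ of a fixed minimal $\eps_0$-cover of $F^s$, where $\eps_0=k^{s/D}\eps$. By (\ref{eq:entropy}), the number of tuples $(g_y)$ is at most $\exp(Ck\eps_0^{-D/s})\le e^{CM}$. On a cell $Q$, the difference $f_y-g_y$ is within $C\eps$ of a polynomial of degree at most $\ell$ whose supremum norm on $Q$ is at most $C\eps_0$. These polynomials form a ball in a normed space of bounded dimension, which has an $\eps$-cover of size $(C\eps_0/\eps)^C\le k^{C'}$. For $y\in\Y_Q$, let $\tilde f_{Q,y}$ be $g_y$ plus the appropriate member of this cover. Then (\ref{eq:approx}) holds, and the total number of sketches is at most $\exp(CM\log k)$.
\end{proof}

\subsubsection{The sublinear margin bound}
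\begin{theorem}\label{thm:upper}
For $s>2$, $\tau>0$, and all $k\ge2$ and $n\ge1$,
\[
\Delta(n,k,\gamma)\le C_\tau\,\Psi_n\big(k^{\theta_++\tau}\gamma^{-D/s}\big).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sketch} with $\tau/2$ in place of $\tau$ and with $\eps=\gamma/(4C_2+2)$. To each sketch associate the set
\[
E=\bigcup_Q\Big\{(x,y)\in Q\times\Y_Q:\ \tilde f_{Q,y}(x)-\max_{z\in\Y_Q\setminus\{y\}}\tilde f_{Q,z}(x)\ge\gamma/2\Big\}.
\]
Consider $f$ and its sketch. If $x\in Q$ and $m_f(x,y)\ge\gamma$, then (\ref{eq:top}) with any $w\ne y$ forces $y\in\Y_Q$, and (\ref{eq:approx}) gives $(x,y)\in E$. If $(x,y)\in E$, then (\ref{eq:top}) with $w=y$ and (\ref{eq:approx}) give $m_f(x,y)>\gamma/2-2C_2\eps-\eps=0$. So (\ref{eq:sandwich}) applies. By Hoeffding's lemma, the expected maximum of $\wh P(E)-P(E)$ over $H$ fixed sets is at most $\sqrt{\log H/(2n)}$, and the theorem follows.
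\end{proof}

\subsection{Combined bound}\label{sec:combined}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give (\ref{eq:main}). For $D=1$, the range of $k$ in Theorem~\ref{thm:lower} is $k\le\gamma^{-1/2}$, which ends exactly where Theorem~\ref{thm:free} becomes tight. Put $\bar k=\min\{k,\gamma^{-1/2}\}$ and $\theta=\max\{0,1-2/s\}$. Then on the line, for all $s$, $k$ and $n$,
\[
c\,\Psi_n\big(\bar k^{\theta}\gamma^{-1/s}\big)\le\Ex(n,k,\gamma)\le\Delta(n,k,\gamma)\le C_\tau\,\Psi_n\big(\bar k^{\theta+\tau}\gamma^{-1/s}\big).
\]
For $D\ge2$ and $s>2$ we have $1-2/s<\theta_-<\theta_+<1$. Neither the one-dimensional exponent nor the class-by-class exponent $1$ is then correct. The remaining gap is the factor $a_+/a_-=2D/(D+1)$ in (\ref{eq:exp}), and we leave it open.

\section{Extensions}
We give two further applications. The first concerns maxima of smooth functions and involves no labels. The second concerns data of low intrinsic dimension.

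\subsection{Maxima of smooth functions}
Let $\mathcal M_k=\{\max_yf_y:f\in\F_k\}$, viewed as functions on $\X$, and let $\operatorname{fat}_\eps$ denote the fat-shattering dimension at scale $\eps$. The general bounds on $k$-fold maxima in \citet{AK21} are at least linear in $k$. For H\"older balls, the growth is sublinear.

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:lower}, for every $\tau>0$,
\[
ck^{\theta_-}\gamma^{-D/s}\le\operatorname{fat}_{\gamma/2}(\mathcal M_k)\le\log_2\cov(\gamma/4,\mathcal M_k)\le C_\tau k^{\theta_++\tau}\gamma^{-D/s}.
\]
\end{theorem}
\begin{proof}
Take the scores and points from the proof of Theorem~\ref{thm:lower}, and the perturbations $\phi_y$ in (\ref{eq:bump}) below. At $x_i$, the function $\max_y(f_y+\phi_y)$ equals $f_{y_i}(x_i)+\gamma$ if $\xi_i=1$, and is at most $f_{y_i}(x_i)$ if $\xi_i=-1$. This gives the first inequality. The second holds because functions realizing different sign patterns are at least $\gamma$ apart. For the third, a sketch in Lemma~\ref{lem:sketch} determines $\max_yf_y$ to within $(C_2+1)\eps$.
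\end{proof}

\subsection{Intrinsic dimension}
The entropy bound of \citet{KW14} uses the instance space only through its covering numbers. Suppose that a subset of $[0,1]^{D+1}$ can be covered by $C\eps^{-D}$ balls of radius $\eps$, for all $\eps\le1$. Using one Taylor polynomial per ball shows that, on this subset, the H\"older ball has entropy $O(\gamma^{-D/s}\log(1/\gamma))$ at scale $\gamma$. Two classes therefore still enjoy the smooth rate, up to a logarithm. However, $k$ classes may now cost a full factor of $k$ as soon as $s>1$.

\begin{theorem}\label{thm:intrinsic}
Let $s>1$ and $2\le k\le\gamma^{-(s-1)/(2s)}$, and consider scores on $\R^{D+1}$. There is a set $\X'\subset[0,1]^{D+1}$, covered by $C\eps^{-D}$ balls of radius $\eps$ for every $0<\eps\le1$, such that the minimax excess risk over distributions on $\X'\times\Y$ is at least $c\,\Psi_n(k\gamma^{-D/s})$.
\end{theorem}
\begin{proof}
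Let $K=\lfloor k/2\rfloor$, let $r=C'\gamma^{1/s}\le1$ for a large constant $C'$, and put $t_j=jr/K$ for $1\le j\le K$. Take
\[
\X'=(r\Z^D\cap[0,1]^D)\times\{t_1,\dots,t_K\}.
\]
For $\eps\ge r$, the covering bound holds because $\X'$ lies within distance $r$ of $[0,1]^D\times\{0\}$. For $\eps<r$, it is enough to use $Cr^{-D}(r/\eps)\le C\eps^{-D}$ balls.

Give $(x,t_j)$ the label $j$. Let $f_j(x,t)=cr^{-1}(2t_jt-t_j^2)$, multiplied by a fixed smooth cutoff equal to $1$ on the cube. Since $t_j\le r\le1$, we have $f_j\in\frac12F^s$ for small $c$. At $(x,t_j)$, label $j$ beats label $j'$ by $cr^{-1}(t_j-t_{j'})^2\ge cr/K^2\ge\gamma$. Points with the same label are at least $r$ apart. Lemma~\ref{lem:private} in dimension $D+1$ now applies, and its proof uses only distributions supported on the given points.
\end{proof}

\appendix
\section{Private points proof}\label{app:private}
\begin{proof}[Proof of Lemma~\ref{lem:private}]
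Let $\rho=C_0\gamma^{1/s}\le1$. Fix a smooth $\phi:\R^D\to[0,1]$ with $\phi(0)=1$, supported in the open ball of radius $1/2$. For $\xi\in\{-1,1\}^N$ put
\begin{equation}\label{eq:bump}
\phi_y(x)=\gamma\sum_{i:\,y_i=y}\xi_i\,\phi\big((x-x_i)/\rho\big).
\end{equation}
The summands have disjoint supports. Hence $|\phi_y|\le\gamma$ and $|\partial^\alpha\phi_y|\le CC_0^{-s}\rho^{s-|\alpha|}$, so $\phi_y\in\frac12F^s$ for large $C_0$ by (\ref{eq:holder}). Replace each label $y$ by two labels $(y,\pm1)$ with scores $f_y\pm\phi_y$. Give the remaining $k-2K$ labels the constant score $-1$. At $x_i$, the label $(y_i,\xi_i)$ has score $f_{y_i}(x_i)+\gamma$, and every other label has score at most $f_{y_i}(x_i)$.

The hypotheses imply that the $x_i$ are distinct. Let $\beta=\Psi_n(N)/4$. Under $P_\xi$, the point $X$ is uniform on the $x_i$. Given $X=x_i$, the label is $(y_i,\xi_i)$ with probability $(1+\beta)/2$ and $(y_i,-\xi_i)$ otherwise. The scores just constructed show that $\inf_fP_\xi(m_f<\gamma)\le(1-\beta)/2$. On the other hand, every classifier $g$ has risk at least
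\[
\frac{1-\beta}2+\frac\beta N\,\big|\{i:g(x_i)\ne(y_i,\xi_i)\}\big| .
\]
If $\xi$ and $\xi'$ differ in one coordinate, then
\[
\mathrm{KL}(P_\xi^n\,\|\,P_{\xi'}^n)=\frac nN\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3n\beta^2}N\le\frac3{16}.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\xi$, every learner therefore has $\wh g(x_i)\ne(y_i,\xi_i)$ with probability at least $1/4$, for each $i$. Its average excess risk is at least $\beta/4$.
\end{proof}

\section{Rigidity proof}\label{app:rigid}
\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
We first show, by induction on $d$, that a nonzero polynomial $\pi$ of degree at most $d$ has a zero in at most $A_dB^{D-1}$ of the subcubes, where $A_d$ depends only on $d$ and $D$. Nonzero constants have no zeros, so let $\pi$ be nonconstant. Discard the subcubes containing a zero of some partial derivative $\partial_i\pi$ that is not identically zero. There are at most $DA_{d-1}B^{D-1}$ of these.

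On a remaining subcube, each $\partial_i\pi$ is positive throughout, negative throughout, or identically zero. So some path of edges leads from a minimum point of $\pi$ to a maximum point, with $\pi$ strictly increasing along each edge. If $\pi$ vanishes in the subcube, it vanishes on one of these edges. There are $D(B+1)^{D-1}$ grid lines. Each line on which $\pi$ is nonconstant carries at most $d$ zeros, and each zero lies in at most $2^D$ subcubes. This completes the induction. Put $A=\max\{1,A_\ell\}$.

Replace $g$ by $\rho^{-s}g(x_0+\rho x)$, so that $Q$ becomes the unit cube and the derivatives of order $\ell$ keep their H\"older constant. Let $\pi_g$ be the Taylor polynomial of degree $\ell$ at the origin. Then all derivatives of $g-\pi_g$ of order at most $\ell$ are bounded by $C$ on $Q$.

For a set $\mathcal J$ of more than $AB^{D-1}$ subcubes, consider
\[
\Phi_{\mathcal J}(\pi)=\max_{J\in\mathcal J}\ \min_{x\in J}|\pi(x)|
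\]
on polynomials of degree at most $\ell$, normed by the largest absolute value of a coefficient. This function is continuous and positively homogeneous, and by the first part it is positive for $\pi\ne0$. There are finitely many sets $\mathcal J$, so compactness gives $\Phi_{\mathcal J}(\pi)\ge c_B\|\pi\|$. If $g$ has a zero in each member of $\mathcal J$, then $\Phi_{\mathcal J}(\pi_g)\le C$, and hence $\|\pi_g\|\le C/c_B$. This bounds the derivatives of $g$ up to order $\ell$. Undoing the scaling proves the lemma.
\end{proof}

\section{$k$-free bound proofs}\label{app:free}
\begin{lemma}\label{lem:partition}
For $v\in\V$ and $0<\eps\le1$, there is a Borel partition of $\X$ into at most $C\eps^{-D/2}$ parts with the following property. If $h$ is affine, $|\nabla h|\le1$ and $h\le v$ on $\X$, then for $x,x'$ in the same part,
\[
(v-h)(x)+\eps\le8\big((v-h)(x')+\eps\big).
\]
\end{lemma}
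\begin{proof}
Let $\Ball$ be the closed unit ball, and put $v^*(p)=\max_{x\in\X}(\ip px-v(x))$ for $p\in\Ball$. The function $\max_{p\in\Ball}(\ip px-v^*(p))$ agrees with $v$ on $\X$, because $v$ is convex and $1$-Lipschitz. Use it to extend $v$ to $\R^D$. For $x,x'\in\R^D$ and $p\in\Ball$, define
\[
G(x,p)=v(x)+v^*(p)-\ip px,\qquad
d(x,x')=\max_{p\in\Ball}\left|\log\frac{G(x,p)+\eps}{G(x',p)+\eps}\right| .
\]
We have $\min_pG(x,p)=0$ for every $x$, and $d$ is a continuous pseudometric. For $h$ as in the statement, $v-h$ equals $G(\cdot,\nabla h)$ plus a nonnegative constant. Since $e^2<8$, it suffices to cover $\X$ by $C\eps^{-D/2}$ closed $d$-balls of radius $1$. For this, it suffices to bound the size of any subset of $\X$ whose pairwise $d$-distances exceed $1$.

For $x\in\X$, choose $p_0$ with $G(x,p_0)=0$, and put
\begin{align*}
\Sigma_x&=\{p\in\Ball:G(x,p)\le\eps\},\\
W_x&=\{w\in\R^D:|\ip w{p-p'}|\le\eps/4\text{ for all }p,p'\in\Sigma_x\}.
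\end{align*}
The function $G(x,\cdot)$ is convex and $\sqrt D$-Lipschitz. So $\Sigma_x$ is convex and contains a ball of radius $\eps/(2\sqrt D)$, and therefore $|w|\le\sqrt D/4$ on $W_x$. By John's theorem, there is an origin-centered ellipsoid $O$ such that a translate of $\Sigma_x$ lies between $O$ and $D\cdot O$. Then $W_x$ contains $\eps/(8D)$ times the polar of $O$, which gives
\begin{equation}\label{eq:mahler}
\vol(W_x)\vol(\Sigma_x)\ge c\eps^D.
\end{equation}

Let $w\in W_x$ and $p\in\Ball$. By convexity, $p_0+\frac{\eps}{G(x,p)+\eps}(p-p_0)\in\Sigma_x$. Hence
$|\ip w{p-p_0}|\le(G(x,p)+\eps)/4$. Moreover,
\begin{equation}\label{eq:shift}
G(x+w,p)=G(x,p)-\ip w{p-p_0}+G(x+w,p_0).
\end{equation}
Applying this to a $p$ with $G(x+w,p)=0$ shows that $G(x+w,p_0)\le\eps/4$. For arbitrary $p$, (\ref{eq:shift}) then yields
\[
\frac34\le\frac{G(x+w,p)+\eps}{G(x,p)+\eps}\le\frac32 .
\]
In particular, $d(x,x+w)<1/2$, and $(x+W_x)\times\Sigma_x$ is contained in
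\[
\Omega=\{(u,p):|u|\le2\sqrt D,\ p\in\Ball,\ G(u,p)\le2\eps\}.
\]
If $(u,p),(u',p')\in\Omega$ and $u+p=u'+p'$, then
\[
|u-u'|^2=G(u,p)+G(u',p')-G(u,p')-G(u',p)\le4\eps .
\]
Since $u+p$ ranges over a bounded set, Fubini's theorem in the coordinates $(u,u+p)$ gives $\vol(\Omega)\le C\eps^{D/2}$. For points $x$ at pairwise $d$-distance greater than $1$, the sets $(x+W_x)\times\Sigma_x$ are disjoint subsets of $\Omega$. By (\ref{eq:mahler}), there are at most $C\eps^{-D/2}$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{Upper bound.} Since $F^s\subseteq CF^2$ for $s>2$, we may assume $s\le2$. Convolve each $f_y$ with a fixed even, smooth, compactly supported probability density, scaled to width $r\le1$. Taylor's formula shows that the result $\bar f_y$ satisfies
\[
|\bar f_y-f_y|\le C_3r^s,\qquad
\max\{|\bar f_y|,|\nabla\bar f_y|,\|\nabla^2\bar f_y\|\}\le C_3r^{s-2}
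\]
for a constant $C_3\ge1$. Choose $r$ by $r^s=\gamma/(80C_3)$, and put
\[
\eps=\frac{2r^2}{D+1},\qquad \mu=\frac{r^{2-s}}{C_3(D+1)},\qquad
v_y(x)=\mu\bar f_y(x)+\frac{|x|^2}{2(D+1)} .
\]
Each $v_y$ belongs to $\V$, and so does $u=\max_yv_y$. Also
\begin{equation}\label{eq:transfer}
\mu\gamma=40\eps,\qquad|(v_y-v_z)-\mu(f_y-f_z)|\le\eps\quad\text{for all }y,z.
\end{equation}
Choose $v$ from a fixed minimal $\eps$-cover of $\V$ so that $|u-v|\le\eps$, and take its partition from Lemma~\ref{lem:partition}.

Suppose that $m_f(x,y)\ge\gamma$. Let $x'$ lie in the same part as $x$, and let $z$ be any label maximizing $f_z(x')$. By (\ref{eq:transfer}), $v_z(x')\ge u(x')-\eps$. Let $h$ be the tangent plane to $v_z$ at $x'$, lowered by $\eps$. Then $h\le v_z-\eps\le v$ on $\X$, and $(v-h)(x')\le3\eps$. The lemma gives
\[
v_y(x)-v_z(x)\le(v-h)(x)\le31\eps .
\]
By (\ref{eq:transfer}), $f_y(x)-f_z(x)<\gamma$, and so $z=y$. Thus a label that has margin $\gamma$ somewhere in a part has positive margin throughout that part. In particular, each part has at most one such label.

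Apply (\ref{eq:sandwich}) to the union of the sets $U\times\{y\}$, where $U$ is a part in which $y$ attains margin $\gamma$. The right side of (\ref{eq:sandwich}) is at most
\[
Z_v=\sum_U\max_y\big((\wh P-P)(U\times\{y\})\big)_+ .
\]
Bounding each maximum by a Euclidean norm, and using the Jensen and Cauchy--Schwarz inequalities, we obtain
\[
\E Z_v\le\sum_U\Big(\sum_y\frac{P(U\times\{y\})}n\Big)^{1/2}\le\sqrt{C\eps^{-D/2}/n}.
\]
Moreover, $Z_v$ is the maximum of $\wh P(E)-P(E)$ over a fixed family of sets, so changing one example changes it by at most $1/n$. The bounded differences inequality gives $\E e^{t(Z_v-\E Z_v)}\le e^{t^2/(8n)}$. Hence, by (\ref{eq:entropy}),
\[
\E\max_vZ_v\le\max_v\E Z_v+\sqrt{\frac{\log\cov(\eps,\V)}{2n}}\le C\sqrt{\frac{\eps^{-D/2}}n}.
\]
As $\eps^{-D/2}\le C\gamma^{-D/s}$, the upper bound follows.

\emph{Lower bounds.} For $s\le2$, use (\ref{eq:binary}). For $s>2$ and $k\ge\gamma^{-D/2}$, take a grid of $N=\lfloor1/(C'\sqrt\gamma)\rfloor^D$ points $x_i\in\X$ with spacing $C'\sqrt\gamma$, and give each point its own label. Let $f_i(x)=-c|x-x_i|^2$, multiplied by a fixed smooth cutoff equal to $1$ on $\X$. For small $c$ we have $f_i\in\frac12F^s$. For large $C'$, each $x_i$ is private for its label and $2N\le k$. Apply Lemma~\ref{lem:private}.
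\end{proof}

\end{document}
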